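\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corr}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eqd}{\stackrel{d}{=}}

\title{On the Worst-Case Rate-Distortion Function of Sequential Allocation with Feed-Forward}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study source coding with feed-forward when the decoder allocates indivisible goods. Each source symbol is the valuation of an arriving buyer, and the decoder sees it before serving that buyer. The distortion is the lost welfare, in units in which the optimal welfare is at most one. We show that for every finite-alphabet source, with arbitrary memory and arbitrary nonnegative valuations, a small distortion $D$ can be attained with $\ln(1/D)+O(\ln\ln(1/D))$ nats per good, whatever the numbers of goods and buyers. Large weighted matching sources need $\ln(1/D)-o(1)$ nats per good, so this determines the worst-case rate-distortion function to first order as $D\to0$. For fractionally subadditive valuations and expected distortion, we determine it up to a vanishing additive term. The bounds concern information only, and the codes are not claimed to be efficient.
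\end{abstract}

\section{Introduction}
In source coding with feed-forward, an encoder that knows a whole source sequence sends an index to a decoder. The decoder then acts sequentially while the sequence is revealed to it. The model was introduced as competitive prediction in \cite{wm}. Its rate-distortion function is a minimum of directed information \cite{massey,vp1}, and this multi-letter expression is hard to evaluate. Venkataramanan and Pradhan \cite{vp2} found the distortion measures that make a given stationary test channel optimal. Their main example asks how fast an insider, who knows the future of a Markov stock price, must send information to an investor. Naiss and Permuter \cite{np} later gave numerical methods for short blocks.

These methods start from a specific source law. We ask how much the insider has to say when the source is arbitrary and the decisions compete for resources. A seller owns $m$ goods, and $n$ buyers arrive one at a time. Each buyer announces a value for every bundle of goods and must be given a bundle, possibly empty, before the next buyer arrives. The insider knows all the valuations in advance. Naming the best owner of each good takes $\ln(n+1)$ nats per good. The question is whether a near-optimal allocation can be reached at a rate per good that does not grow with the size of the market.

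The same communication model is studied in computer science as online computation with advice \cite{efkr,bkkkm,survey}. There the question has been considered for unweighted bipartite matching, in which each buyer wants any one good from a list. Without advice, a randomized algorithm can guarantee a fraction $1-1/e$ of the optimum \cite{kvv}, and any larger fraction needs a positive rate \cite{mik}. Exact optimality needs $\Theta(\log n)$ bits per vertex \cite{miy}. D\"urr, Konrad and Renault \cite{dkr} showed that for a fraction $1-\epsilon$, $O(\epsilon^{-5})$ bits per vertex suffice and $\Omega(\log(1/\epsilon))$ are necessary. Their algorithm uses short augmenting paths. That tool is not available for general valuations, where a buyer may want a large bundle and have no use for any part of it. Prices that support an optimal allocation need not exist either. We know of no earlier bound for general valuations that is independent of the size of the market.

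We prove that such a bound always holds. Let the optimal welfare be at most one. For every finite-alphabet source, an expected loss $D$ is attainable with directed information $\ln(1/D)+O(\ln\ln(1/D))$ per allocated good (Theorem \ref{thm:main}). A bound of the same form holds for fixed-length codes used once (Corollary \ref{cor:code}). In the other direction, large weighted matching sources need $\ln(1/D)-o(1)$ as $D\to0$. Thus, to first order, no allocation problem needs more information about the future than matching does. For fractionally subadditive valuations we remove the $\ln\ln$ term and the additive constant (Theorem \ref{thm:xos}). It is essential that the decoder sees the current valuation: one more unit of delay makes the rate unbounded (Proposition \ref{prop:late}).

The test channel is built backward in time. A few randomly chosen buyers are dropped, and their goods form a pool. Each remaining buyer puts its bundle into the pool and draws a statistically equivalent bundle out of it. Three ingredients come from earlier work. Resampling a set from its union with a random set appears in the proof by Mossel, Niles-Weed, Sun and Zadik \cite{mnsz} of the spread lemma of \cite{alwz}. Revealing a few random variables to weaken the dependence among the others is the pinning argument of \cite{mon,rt}. Sampling with shared exponential variables is the functional representation of Li and El Gamal \cite{le}. The new steps are the backward exchange through the pool, the bound on its information cost, and an iteration that removes the dependence on $m$ and $n$.

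\section{Allocation with Feed-Forward}
\subsection{Problem Formulation}
Information is measured in nats, $h$ is the binary entropy function, and $[m]=\{1,\ldots,m\}$ is the set of goods. A \emph{bundle} is a subset of $[m]$. A \emph{valuation} is any function $x$ from bundles to $[0,\infty)$ with $x(\emptyset)=0$. An \emph{allocation} is a sequence $s^n=(s_1,\ldots,s_n)$ of pairwise disjoint bundles. The optimal welfare and the distortion are
\[
\OPT(x^n)=\max_{s^n}\sum_{t=1}^n x_t(s_t),\qquad
d_n(x^n,s^n)=\OPT(x^n)-\sum_{t=1}^n x_t(s_t).
\]

A \emph{source} is a random sequence $X^n$ over a finite set $\mathcal X$ of valuations, normalized so that $\OPT(X^n)\le1$. Its law is otherwise arbitrary. For $k\ge1$, we say that it has \emph{size at most $k$} if every realization has an optimal allocation that uses at most $k$ goods. One can always take $k=m$. If no buyer needs more than $r$ goods, one can also take $k=rn$.

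\begin{defi}
An $(n,M)$ code with feed-forward consists of an encoder $e:\mathcal X^n\to[M]$ and decoder mappings
\[
f_t:[M]\times\mathcal X^t\to 2^{[m]},\qquad t=1,\ldots,n,
\]
whose outputs form an allocation for every index and every source sequence.
\end{defi}

If the bundle $S_t$ is regarded as the reconstruction at time $t+1$, this is feed-forward with delay one in the sense of \cite{vp1,vp2}. The corresponding directed information is
\begin{equation}\label{eq:di}
I(S^{n-1}\to X^n)=\sum_{t=1}^n I(S^{t-1};X_t|X^{t-1}).
\end{equation}
Let $\vec P_{S^n|X^n}=\prod_t P_{S_t|S^{t-1},X^t}$, where a history of probability zero is followed by the empty bundle. Factoring the joint law in two ways gives
\begin{equation}\label{eq:di2}
I(S^{n-1}\to X^n)=D\big(P_{X^n,S^n}\,\big\|\,P_{X^n}\vec P_{S^n|X^n}\big)=\sum_{t=1}^n I(S_t;X^n|X^t,S^{t-1}).
\end{equation}
The kernel $\vec P_{S^n|X^n}$ is a randomized decoder that receives no index.

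\begin{defi}
The block rate-distortion function of a source is
\[
I_{ff}(D)=\min\big\{I(S^{n-1}\to X^n):\ \E\, d_n(X^n,S^n)\le D\big\},
\]
where the minimum is over conditional laws of an allocation $S^n$ given $X^n$. The \emph{worst-case rate-distortion function} $R^*(D)$ is the supremum of $I_{ff}(D)/k$ over all $m,n,k$ and all sources of size at most $k$.
\end{defi}

The general coding theorem in terms of directed information is in \cite{vp1}. We do not need it, since the operational statements below are proved directly.

\subsection{Evaluating the Worst-Case Rate-Distortion Function}
The supremum that defines $R^*(D)$ ranges over unbounded alphabets and unbounded memory. This leads to the following question.

\emph{Is $R^*(D)$ finite, and if so, how does it grow as $D\to0$?}

For $0<D<1$, define
\begin{align*}
\ell(D)&=\ln\frac1D-D\Big(\frac12\ln^2\frac eD+2\Big),\\
\psi(D)&=\ln\frac1D+4\ln\Big(\ln\frac1D+16\Big)+9 .
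\end{align*}

\begin{thm}\label{thm:main}
For every $0<D<1$,
\[
\ell(D)\le R^*(D)\le\psi(D).
\]
In particular, $R^*(D)=(1+o(1))\ln(1/D)$ as $D\to0$.
\end{thm}

The lower bound follows from Proposition \ref{prop:tri} in Section \ref{sec:ex}. The upper bound follows from a statement in which valuations play no role. Any allocation rule, however it depends on the future, can be imitated buyer by buyer with little information about the future.

\begin{thm}\label{thm:sim}
Let $X^n$ be any random sequence over a finite alphabet. Let $S^n$ be a random allocation, jointly distributed with $X^n$, with $\E\sum_t|S_t|\le k$ for some $k>0$. For every $0<\epsilon<1$ there is a random allocation $\hat S^n$, jointly distributed with $X^n$, such that
\begin{equation}\label{eq:imit}
P(\hat S_t=s|X^t)\ge(1-\epsilon)P(S_t=s|X^t)\quad\text{for all $t$ and all }s\ne\emptyset,
\end{equation}
and $I(\hat S^{n-1}\to X^n)\le k\,\psi(\epsilon)$.
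\end{thm}

Theorem \ref{thm:sim} is proved in Section \ref{sec:proof}. To obtain the upper bound in Theorem \ref{thm:main}, let $S^n$ be an optimal allocation that uses at most $k$ goods. Since $X_t$ is part of $X^t$, \eqref{eq:imit} gives $\E X_t(\hat S_t)\ge(1-\epsilon)\E X_t(S_t)$ for each $t$. Hence $\E\,d_n(X^n,\hat S^n)\le\epsilon$, and we take $\epsilon=D$.

The bound holds for every source law. It can therefore be turned into a fixed-length code with no assumption of stationarity or ergodicity.

\begin{corr}\label{cor:code}
Let $0<D,\delta<1$ and
\[
\Psi(D)=\ln\frac1D+5\ln\Big(2+\ln\frac1D\Big)+43 .
\]
Every source of size at most $k$ has an $(n,M)$ code with
\[
M=\big\lceil e^{k\Psi(D)}\ln(1/\delta)\big\rceil\qquad\text{and}\qquad P(d_n>D)\le\delta .
\]
\end{corr}

\begin{IEEEproof}
Put $\beta=2+\ln(1/D)$. Let $P$ be a joint law with $\E\,d_n\le D/\beta$ and directed information at most $k\psi(D/\beta)$. Let $Q=P_{X^n}\vec P_{S^n|X^n}$, and let $\mathcal E$ be the event $\{d_n\le D\}$. Since $d_n\ge0$, Markov's inequality gives $P(\mathcal E)\ge1-1/\beta$. By \eqref{eq:di2} and data processing,
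\[
P(\mathcal E)\ln\frac1{Q(\mathcal E)}\le k\psi(D/\beta)+\ln2 .
\]
We have $\ln(\beta/D)+16\le9\beta$. So the right side is at most $ku$, where $u=\ln(1/D)+5\ln\beta+19\le6\beta+12$. It follows that
\[
\ln\frac1{Q(\mathcal E)}\le k\Big(u+\frac u{\beta-1}\Big)\le k(u+24)=k\Psi(D).
\]
A randomized decoder is a mixture of deterministic ones. Hence some deterministic decoder with no index attains $d_n\le D$ with probability at least $e^{-k\Psi(D)}$.

Now condition the source on the failure of this decoder. The result is again a source of size at most $k$, so the argument can be repeated. After $M$ repetitions, the probability that all the chosen decoders fail is at most $(1-e^{-k\Psi(D)})^M\le\delta$. The encoder sends the index of a decoder that succeeds, if there is one.
\end{IEEEproof}

\subsection{Fractionally Subadditive Valuations}
A valuation is \emph{fractionally subadditive} if it is a maximum of nonnegative additive set functions. This class includes all monotone submodular valuations \cite{feige}. Such a buyer tolerates the loss of a few goods from a bundle, which permits a simpler test channel and a sharper bound. Let $R^*_{\mathrm{fs}}(D)$ be defined like $R^*(D)$, with all valuations in this class.

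\begin{thm}\label{thm:xos}
For every $0<D<1$,
\[
\ell(D)\le R^*_{\mathrm{fs}}(D)\le\ln\frac1D .
\]
In particular, $R^*_{\mathrm{fs}}(D)=\ln(1/D)-o(1)$ as $D\to0$.
\end{thm}

\begin{IEEEproof}
The lower bound again follows from Proposition \ref{prop:tri}. For the upper bound, let $S^n$ be an optimal allocation that uses at most $k$ goods. Let $W$ contain each good with probability $D$, independently of the other goods and of $(X^n,S^n)$. Put
\[
U_t=S_1\cup\cdots\cup S_t,\qquad A_t=U_t\cup W,\qquad 0\le t\le n .
\]

Draw $\hat A_n$ from $P_{A_n|X^n}$. For $t=n,\ldots,1$, draw $\hat A_{t-1}$ from $P_{A_{t-1}|A_t,X^t}(\cdot|\hat A_t,X^t)$ with fresh randomness. Backward induction gives
\[
(X^t,\hat A_{t-1},\hat A_t)\eqd(X^t,A_{t-1},A_t).
\]
So the sets $\hat A_t$ increase with $t$, and $\hat S_t=\hat A_t\setminus\hat A_{t-1}$ defines an allocation with $(X_t,\hat S_t)\eqd(X_t,S_t\setminus W)$. Using the additive function that attains $X_t(S_t)$, we get $\E X_t(\hat S_t)\ge(1-D)\E X_t(S_t)$. The expected distortion is therefore at most $D$.

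The density of $P_{A_u|X^t}$ with respect to $P_W$ is
\[
F_{u,t}(a)=\E\big[D^{-|U_u|}\mathbf 1\{U_u\subseteq a\}\,\big|\,X^t\big],
\]
which is nondecreasing in the set $a$. Let $\Delta(u,t)=\E\ln F_{u,t}(A_u)$ be the expected divergence between these two laws. By monotonicity, and then by the nonnegativity of divergence,
\begin{equation}\label{eq:mono}
\Delta(t-1,t)\le\E\ln F_{t-1,t}(A_t)\le\Delta(t,t).
\end{equation}
This step is a one-sided form of the entropy comparison in \cite{pw}.

The bundles $\hat S^{t-1}$ are generated from $(\hat A_{t-1},X^{t-1})$ and fresh randomness. Hence
\[
I(\hat S^{t-1};X_t|X^{t-1})\le I(A_{t-1};X_t|X^{t-1})=\Delta(t-1,t)-\Delta(t-1,t-1).
\]
By \eqref{eq:mono}, the sum over $t$ is at most $\Delta(n,n)-\Delta(0,0)$. Finally $\Delta(0,0)=0$, and $F_{n,n}\le D^{-k}$ gives $\Delta(n,n)\le k\ln(1/D)$.
\end{IEEEproof}

This test channel removes some goods from almost every large bundle, which may destroy all of its value for a general valuation. In the next section the losses are concentrated on a few buyers, and all the others receive complete bundles.

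\section{Proof of Theorem \ref{thm:sim}}\label{sec:proof}
\subsection{Descriptions}
Fix $X^n$ and $k$. A \emph{description} is a triple $(\omega,Z^n,S^n)$, jointly distributed with $X^n$, in which
\begin{itemize}
\item $\omega$ is a random vector independent of $X^n$ (shared randomness);
\item each $Z_t$ takes finitely many values (side information);
\item $S^n$ is an allocation with $\E\sum_t|S_t|\le k$.
\end{itemize}
Write $G_t=(\omega,X^t,Z^t)$. The \emph{side cost} and the \emph{bundle cost} of the description are
\[
\sigma=\sum_{t=1}^nH(Z_t|\omega,X^t,Z^{t-1}),\qquad
\varphi=\sum_{t=1}^nH(S_t|G_t).
\]
The bundle cost does not condition on earlier bundles. This allows us to discard one allocation when we replace it by another.

\begin{lem}\label{lem:desc}
Every description satisfies $I(S^{n-1}\to X^n)\le\sigma+\varphi$.
\end{lem}

\begin{IEEEproof}
Since $\omega$ is independent of $X^n$,
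\[
I(S^{t-1};X_t|X^{t-1})\le I(Z^{t-1},S^{t-1};X_t|\omega,X^{t-1}).
\]
Sum over $t$, and apply \eqref{eq:di} and \eqref{eq:di2} to the pairs $(Z_t,S_t)$, conditionally on $\omega$. The sum on the right becomes
\[
\sum_tI(Z_t,S_t;X^n|\omega,X^t,Z^{t-1},S^{t-1}).
\]
Its $t$th term is at most $H(Z_t|\omega,X^t,Z^{t-1})+H(S_t|G_t)$.
\end{IEEEproof}

\subsection{Sampling with Shared Randomness}
We use the construction of \cite{le}. The entropy bound given there has an additive constant, which we cannot afford for each of the $n$ buyers. In the following version the overhead is proportional to the probability of a nonempty bundle.

\begin{lem}\label{lem:race}
Let $S$ be a random bundle, jointly distributed with $(F,V)$. Put $p(s)=P(S=s|F,V)$ and $\pi=P(S\ne\emptyset)$. Let $\xi=(\xi_s)$ be independent exponential variables of mean one, indexed by bundles and independent of $(F,V)$. Let $\hat S$ minimize $\xi_s/p(s)$. Then $(F,V,\hat S)\eqd(F,V,S)$, and for $0<\gamma\le1$,
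\[
H(\hat S|F,\xi)\le(1+\gamma)\big(I(S;V|F)+\pi\big)+\pi\Big(1+\ln\frac1\gamma\Big).
\]
\end{lem}

\begin{IEEEproof}
Given $(F,V)$, the minimizer has law $p$. The minimum value $\tau$ is exponential with mean one and is independent of the minimizer. This proves the first claim.

Put $q(s)=P(S=s|F)$. Bundles with $q(s)=0$ almost surely have $p(s)=0$ and can be ignored. Let $T_s=\xi_s/q(s)$, and let $g(u)=\gamma(1+u)^{-1-\gamma}$, a probability density on $[0,\infty)$. Then
\[
\E[g(T_s)|F]=\int_0^\infty g(u)\,q(s)e^{-q(s)u}\,du\le q(s).
\]
So $N=\sum_{s\ne\emptyset}g(T_s)$ has mean at most $\pi$. Assign probability $1/(1+N)$ to the empty bundle and $g(T_s)/(1+N)$ to each other bundle. This distribution is a function of $(F,\xi)$. Since $\ln(1+N)\le N$, we obtain
\[
H(\hat S|F,\xi)\le\pi+\pi\ln\frac1\gamma+(1+\gamma)\,\E\big[\mathbf 1\{\hat S\ne\emptyset\}\ln(1+T_{\hat S})\big].
\]
We have $T_{\hat S}=\tau\,p(\hat S)/q(\hat S)$. By Jensen's inequality in $\tau$ and the bound $\ln(1+y)\le\ln y+1/y$, the last expectation is at most
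\[
\E\sum_{s\ne\emptyset}p(s)\ln\frac{p(s)}{q(s)}+\pi .
\]
The omitted term $\E[p(\emptyset)\ln(p(\emptyset)/q(\emptyset))]$ is nonnegative, by Jensen's inequality given $F$. So the last display is at most $I(S;V|F)+\pi$.
\end{IEEEproof}

\subsection{The Exchange Step}
The next lemma reduces a bundle cost of $L$ per good to a cost that is logarithmic in $L$.

\begin{lem}\label{lem:step}
Let $L\ge2$ be an integer, let $0<\eta<1$, and put $B=\ln(L^3/\eta)+3$. Suppose that a description $(\omega,Z^n,S^n)$ has side cost $\sigma$ and bundle cost $\varphi\le kL$. Then there is a description $(\hat\omega,\hat Z^n,\hat S^n)$ such that
\begin{gather}
P(\hat S_t=s|X^t)=(1-\eta)P(S_t=s|X^t)\quad\text{for all $t$ and all }s\ne\emptyset,\label{eq:thin}\\
\hat\sigma\le\sigma+k/L,\qquad\hat\varphi\le k\,(B+\ln B+2).\label{eq:costs}
\end{gather}
\end{lem}

\begin{IEEEproof}
Put $K=L^3$ and $\theta=\eta/K$. Give each buyer $t$ a label $(c_t,b_t)$. The \emph{class} $c_t$ is uniform on $[K]$, and $b_t$ is Bernoulli with mean $\eta$. Buyers with $b_t=1$ will be dropped. Give each good $i$ a label $(c'_i,b'_i)$ with the same law. All these variables are independent of each other and of $(\omega,X^n,Z^n,S^n)$. Let $\Lambda$ be the list of the buyers' labels. It does not include the labels of the goods.

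\emph{Step 1: Revealing a few classes.}
For $\Gamma\subseteq[K]$, let $S_{<t}[\Gamma]$ be the list of the bundles $S_u$ with $u<t$ and $c_u\in\Gamma$. Define
\[
\varphi_j=\sum_{t=1}^nH\big(S_t\,\big|\,G_t,\Lambda,S_{<t}[\{1,\ldots,j\}]\big).
\]
Then $kL\ge\varphi_0\ge\varphi_1\ge\cdots\ge0$. So we can fix $j\in\{0,\ldots,L-1\}$ with $\varphi_j-\varphi_{j+1}\le k$. For $1\le t\le n+1$ and each class $a>j$, put
\[
F_t=\big(G_t,\Lambda,S_{<t}[\{1,\ldots,j\}]\big),\qquad V^a_t=\big(F_t,S_{<t}[\{a\}]\big),
\]
with the convention $G_{n+1}=G_n$. Interchanging the classes $a$ and $j+1$ preserves the joint law. Therefore
\begin{equation}\label{eq:pin}
\sum_{t=1}^nI(S_t;V^a_t|F_t)=\varphi_j-\varphi_{j+1}\le k .
\end{equation}

\emph{Step 2: The information in the pool.}
Fix a class $a>j$ and omit the superscript $a$. Let $O$ be the set of goods that $S^n$ does not use. The \emph{pool} after time $t$ is
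\[
W_t=\{i\in O:(c'_i,b'_i)=(a,1)\}\ \cup\bigcup_{u>t:\ (c_u,b_u)=(a,1)}S_u ,\qquad 0\le t\le n .
\]
For $t\ge1$ put $Y_t=W_t\cup S_t$, a disjoint union. We claim that
\begin{equation}\label{eq:pool}
\sum_{t=1}^nI(S_t;Y_t|V_t)\le k\ln(e/\theta).
\end{equation}

The label of buyer $t$ is independent of the collection formed by $S_t$, $Y_t$ and all the other components of $V_t$. Indeed, $W_t$ involves only the labels of later buyers and of goods, while $S_{<t}[\,\cdot\,]$ involves only the labels of earlier buyers. Consequently:
\begin{itemize}
\item[$(*)$] The quantities $I(S_t;Y_t|V_t)$ and $I(S_t;V_t,Y_t|F_t)$ do not change if we condition on any value of $(c_t,b_t)$.
\end{itemize}

Let $\Theta=(\omega,X^n,Z^n,S^n,\Lambda)$. We bound $I(\Theta;W_0)$ by the expected divergence of $P_{W_0|\Theta}$ from the law that includes each good independently with probability $\theta$. The goods in $O$ contribute nothing to this divergence. A used good contributes $\ln(1/\theta)$ if its buyer has label $(a,1)$, and $\ln(1/(1-\theta))$ otherwise. The first case has probability $\theta$ given $S^n$. Hence
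\begin{equation}\label{eq:total}
I(\Theta;W_0)\le k\,h(\theta)\le k\,\theta\ln(e/\theta).
\end{equation}

The variable $V_{t+1}$ determines $V_t$, and it also determines $S_t$ when $c_t=a$. On the event $\{(c_t,b_t)=(a,1)\}$, which is determined by $V_t$, we have
\[
Y_t=W_0\setminus\bigcup_{u<t:\ c_u=a}S_u .
\]
So on this event $Y_t$ is a function of $(W_0,V_t)$. The chain rule, data processing and $(*)$ give
\begin{align*}
I(V_{t+1};W_0)-I(V_t;W_0)&\ge\theta\,I\big(S_t;W_0\,\big|\,V_t,\ (c_t,b_t)=(a,1)\big)\\
&\ge\theta\,I(S_t;Y_t|V_t).
\end{align*}
Sum over $t$. Since $V_{n+1}$ is a function of $\Theta$, \eqref{eq:total} yields \eqref{eq:pool}. Adding \eqref{eq:pin} and \eqref{eq:pool}, we obtain
\begin{equation}\label{eq:info}
\sum_{t=1}^nI(S_t;V_t,Y_t|F_t)\le k\Big(\ln\frac K\eta+2\Big)=k(B-1).
\end{equation}

\emph{Step 3: The backward exchange.}
Take fresh independent arrays $\xi_1,\ldots,\xi_n$ of exponential variables as in Lemma \ref{lem:race}. Every buyer with $b_t=1$ receives $\hat S_t=\emptyset$. Every buyer with $b_t=0$ and $c_t\le j$ receives $\hat S_t=S_t$.

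The remaining bundles are defined separately for each class $a>j$. Let $\kappa_t(\cdot|v,y)$ be the conditional law of $S_t$ given $(V_t,Y_t)=(v,y)$. Start with $\hat W_n=W_n$. For $t=n,\ldots,1$, put $\hat Y_t=\hat W_t\cup S_t$ and proceed as follows.
\begin{itemize}
\item If $c_t\ne a$, put $\hat W_{t-1}=\hat W_t$.
\item If $(c_t,b_t)=(a,1)$, put $\hat W_{t-1}=\hat Y_t$.
\item If $(c_t,b_t)=(a,0)$, let $\hat S_t$ minimize $\xi_{t,s}/\kappa_t(s|V_t,\hat Y_t)$, and put $\hat W_{t-1}=\hat Y_t\setminus\hat S_t$.
\end{itemize}

We show by backward induction that
\begin{equation}\label{eq:inv}
(V_{t+1},\hat W_t)\eqd(V_{t+1},W_t),\qquad 0\le t\le n .
\end{equation}
This is clear for $t=n$. Assume it for some $t\ge1$. The three cases are events determined by $V_t$, so they can be treated separately.

In the first two cases, the same function takes $(V_{t+1},\hat W_t)$ to $(V_t,\hat W_{t-1})$ and takes $(V_{t+1},W_t)$ to $(V_t,W_{t-1})$. In the third case, \eqref{eq:inv} gives $(V_t,\hat Y_t)\eqd(V_t,Y_t)$. The array $\xi_t$ is independent of $(V_t,\hat Y_t)$, because only later arrays have been used. Thus
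\begin{equation}\label{eq:same}
(V_t,\hat Y_t,\hat S_t)\eqd(V_t,Y_t,S_t)\quad\text{given }(c_t,b_t)=(a,0).
\end{equation}
In particular, $\hat S_t\subseteq\hat Y_t$ almost surely. In this case we also have $W_{t-1}=W_t=Y_t\setminus S_t$. So \eqref{eq:same} gives $(V_t,\hat W_{t-1})\eqd(V_t,W_{t-1})$, which completes the induction.

At each time $t$, the set $\hat W_t$ and the bundles $\hat S_u$ with $u>t$ and $c_u=a$ are disjoint, and their union is
\[
W_n\cup\bigcup_{u>t:\ c_u=a}S_u .
\]
These unions are disjoint for different classes. They are also disjoint from the bundles of the classes $1,\ldots,j$. Hence $\hat S^n$ is an allocation.

Since $V_t$ includes $X^t$, and $b_t$ is independent of $(X^t,S_t)$, equation \eqref{eq:same} implies \eqref{eq:thin}. It follows that $\E\sum_t|\hat S_t|\le k$.

\emph{Step 4: The new costs.}
Let $Z'_t=S_t$ if $c_t\le j$, and $Z'_t=\emptyset$ otherwise. Put
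\[
\hat\omega=(\omega,\Lambda,\xi_1,\ldots,\xi_n),\qquad\hat Z_t=(Z_t,Z'_t).
\]
Then $\hat\omega$ is independent of $X^n$, and
\[
\hat\sigma\le\sigma+\sum_tH(Z'_t|G_t,c_t)=\sigma+\frac jK\,\varphi\le\sigma+\frac kL .
\]

The variable $\hat G_t=(\hat\omega,X^t,\hat Z^t)$ determines $(F_t,\xi_t)$. It also determines $\hat S_t$ when $b_t=1$ or $c_t\le j$. On each remaining event $\{(c_t,b_t)=(a,0)\}$ with $a>j$, we apply Lemma \ref{lem:race} with $F=F_t$ and $V=(V^a_t,Y^a_t)$. This is legitimate by \eqref{eq:same}, since the lemma depends only on the joint law. Writing $\pi_t=P(S_t\ne\emptyset)$ and using $(*)$, we get
\[
H(\hat S_t|\hat G_t)\le\frac1K\sum_{a>j}\Big[(1+\gamma)\big(I(S_t;V^a_t,Y^a_t|F_t)+\pi_t\big)+\pi_t\Big(1+\ln\frac1\gamma\Big)\Big].
\]
We have $\sum_t\pi_t\le\E\sum_t|S_t|\le k$. So \eqref{eq:info} gives
\[
\hat\varphi\le k\Big[(1+\gamma)B+1+\ln\frac1\gamma\Big].
\]
The choice $\gamma=1/B$ proves \eqref{eq:costs}.
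\end{IEEEproof}

\subsection{Iteration}
We now prove Theorem \ref{thm:sim}. Put $\lambda=\ln(1/\epsilon)$ and $L_0=\lceil2\lambda\rceil+30$. Start from the given allocation, with $\omega$ and $Z^n$ constant. This description has side cost zero and finite bundle cost. Choose $J$ so that the bundle cost is at most $k2^JL_0$. For $i=J,J-1,\ldots,0$, apply Lemma \ref{lem:step} with
\[
L=2^iL_0,\qquad\eta=2^{-i-1}\epsilon .
\]

We check that each application with $i\ge1$ provides the hypothesis of the next one. In this case $\lambda\le L/4-15$, so
\[
B=\lambda+4\ln L+3+\ln\frac2{L_0}\le\frac L4+4\ln L-14 .
\]
The inequality $5\ln L\le L/4+10$ holds for all $L>0$. It shows that $B\le L$, and then that
\[
B+\ln B+2\le\frac L4+5\ln L-12\le\frac L2 ,
\]
as required.

In the last application, $B=\lambda+3\ln L_0+\ln2+3\le L_0$. The final bundle cost is therefore at most $k(\lambda+4\ln L_0+\ln2+5)$. The final side cost is at most $\sum_ik/(2^iL_0)\le k/15$. Since $L_0\le2(\lambda+16)$, Lemma \ref{lem:desc} gives
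\[
I(\hat S^{n-1}\to X^n)\le k\Big(\lambda+4\ln(\lambda+16)+5\ln2+5+\frac1{15}\Big)\le k\,\psi(\epsilon).
\]
Finally, $\prod_i(1-2^{-i-1}\epsilon)\ge1-\epsilon$, so \eqref{eq:thin} gives \eqref{eq:imit}. \hfill$\blacksquare$

\section{Examples}\label{sec:ex}
\subsection{A Weighted Triangular Source}
We use the triangular graph of \cite{kvv}, with weights that make late buyers more valuable. Let $n=m$, and let $\Pi$ be a uniformly random permutation of $[m]$. Put
\[
N_t=\{\Pi(t),\ldots,\Pi(m)\},\qquad u_t=m-t+1,\qquad w_t=\sum_{j=1}^t\frac1{u_j}.
\]
Buyer $t$ values a bundle at $w_t/m$ if it meets $N_t$, and at zero otherwise. These valuations are fractionally subadditive. All buyers can be served, and $\sum_tw_t=m$, so $\OPT=1$.

\begin{prop}\label{prop:tri}
For this source and $0<D<1$,
\[
I_{ff}(D)\ge m\,\ell(D)-\frac{1+\ln m}D .
\]
The same lower bound holds for $\ln\big(M/(1-\delta)\big)$ for every $(n,M)$ code with $P(d_n>D)\le\delta<1$.
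\end{prop}

\begin{IEEEproof}
Consider any randomized decoder that receives no index, and let $Q$ be the resulting joint law. We first show that
\begin{equation}\label{eq:mgf}
\ln\E_Q\,e^{-m d_n/D}\le\frac{1+\ln m}D-m-m\,\ell(D).
\end{equation}
We may assume that buyer $t$ receives either nothing or one good of $N_t$, since discarding the other goods does not change the welfare.

Let $\rho_t$ be the fraction of $N_t$ that has been allocated after the first $t$ decisions. Let $y_t$ indicate that $\Pi(t)$ has been allocated by then. It cannot be allocated later. Under $Q$, the good $\Pi(t)$ is uniform on $N_t$ given $(X^t,S^t)$. So $y_t=1$ with conditional probability $\rho_t$.

The $u_j$ buyers $j,\ldots,m$ can use only the $u_j$ goods of $N_j$. The number of these buyers left unserved therefore equals the number of goods of $N_j$ that are allocated before time $j$ or never. This number is at least $u_j\rho_j-1+\sum_{t\ge j}(1-y_t)$. Divide by $u_j$ and sum over $j$ to get
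\[
m\,d_n\ge\sum_{t=1}^m\big(\rho_t+w_t(1-y_t)\big)-(1+\ln m).
\]
Put $\alpha=\ln(e/D)$. Since $\rho e^{-\rho/D}\le D/e$ and $w_t\ge t/m$,
\[
\E_Q\big[e^{-(\rho_t+w_t(1-y_t))/D}\,\big|\,X^t,S^t\big]\le\rho_te^{-\rho_t/D}+e^{-w_t/D}\le\frac De\big(1+e^{\alpha-t/(Dm)}\big).
\]
The earlier values of $\rho$ and $y$ are determined by $(X^t,S^t)$, so these bounds multiply over $t$. Moreover,
\[
\sum_{t=1}^m\ln\big(1+e^{\alpha-t/(Dm)}\big)\le Dm\int_0^\infty\ln(1+e^{\alpha-z})\,dz\le Dm\Big(\frac{\alpha^2}2+2\Big),
\]
where we used $\ln(1+e^v)\le\max(v,0)+e^{-|v|}$. This proves \eqref{eq:mgf}.

Now let $P$ be a joint law with $\E_P\,d_n\le D$, and take $Q=P_{X^n}\vec P_{S^n|X^n}$. Apply the variational inequality
\begin{equation}\label{eq:dv}
D(P\|Q)\ge\E_Pf-\ln\E_Qe^f
\end{equation}
with $f=-md_n/D$. Together with \eqref{eq:di2} and \eqref{eq:mgf}, it gives the first claim.

For the second claim, apply \eqref{eq:mgf} and Markov's inequality to the decoder with each fixed index. Each such decoder attains $d_n\le D$ with probability at most $\exp\{(1+\ln m)/D-m\ell(D)\}$. A union bound over the $M$ indices finishes the proof.
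\end{IEEEproof}

Dividing by $m$ and letting $m\to\infty$ gives the lower bounds in Theorems \ref{thm:main} and \ref{thm:xos}. We do not know whether general valuations require the $\ln\ln(1/D)$ term in Theorem \ref{thm:main}.

\subsection{Feed-Forward with a Longer Delay}
Suppose that the decoder must choose $S_t$ before it sees $X_t$. The relevant directed information is then $\sum_tI(S^t;X_t|X^{t-1})$ \cite{vp2}. No bound that is independent of $m$ holds for this quantity.

\begin{prop}\label{prop:late}
Let $n=m$ and $X_t(s)=\mathbf 1\{\Pi(t)\in s\}/m$, where $\Pi$ is a uniformly random permutation. Every random allocation with $\E\,d_n\le D$ satisfies
\[
\frac1m\sum_{t=1}^mI(S^t;X_t|X^{t-1})\ge(1-D)\ln m-2 .
\]
\end{prop}

\begin{IEEEproof}
Given $X^{t-1}$, the good $\Pi(t)$ is uniform on a set of size $u_t=m-t+1$. Apply \eqref{eq:dv}, conditionally on $(X^{t-1},S^t)$, with $f=\mathbf 1\{\Pi(t)\in S_t\}\ln u_t$. This gives
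\[
I(S^t;X_t|X^{t-1})\ge P(\Pi(t)\in S_t)\ln u_t-\E\ln(1+|S_t|).
\]
Sum over $t$, and use $\sum_tP(\Pi(t)\in S_t)\ge(1-D)m$, $\sum_t\ln(m/u_t)\le m$ and $\sum_t|S_t|\le m$.
\end{IEEEproof}

The same source needs no index at all when the decoder sees $X_t$ in time.

\subsection{Individual Sequences and Online Algorithms with Advice}
Corollary \ref{cor:code} also gives deterministic codes with a guarantee on every input. The extra cost is the iterated logarithm of the number of inputs, as in the derandomization of \cite{bkkk}.

\begin{corr}\label{cor:advice}
Let $m,n\ge1$, $\Omega\ge1$ and $0<\epsilon<1$. There is a deterministic code that attains welfare at least $(1-\epsilon)\OPT(x^n)$ on every sequence of $n$ valuations on $m$ goods with $1\le\OPT(x^n)\le\Omega$, and for which
\[
\ln M\le m\Big[\ln\frac1\epsilon+O\Big(\ln\Big(2+\ln\frac1\epsilon\Big)\Big)\Big]+\ln n+\ln(2+\log_2\Omega).
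\]
The implied constant is absolute, and the valuations need not come from a finite alphabet.
\end{corr}

\begin{IEEEproof}
The encoder first sends $\lceil\log_2\OPT\rceil$. Both sides rescale so that $1/2<\OPT\le1$, and then round all values down to multiples of $\epsilon/(4m)$. At most $m$ buyers receive a nonempty bundle, so rounding lowers the optimum by at most $\epsilon/4$.

The set $\mathcal A$ of rounded sequences has at most $(1+4m/\epsilon)^{n2^m}$ elements. Apply Corollary \ref{cor:code} to the uniform source on $\mathcal A$, with $k=m$, $D=\epsilon/4$ and $\delta=1/(2|\mathcal A|)$. The resulting code fails on no element of $\mathcal A$. Its total loss is at most $\epsilon/2\le\epsilon\,\OPT$. The bound on $M$ follows from
\[
\ln\ln(2|\mathcal A|)\le\ln n+m\ln2+\ln\ln(1+4m/\epsilon)+1 .
\]
\end{IEEEproof}

Corollary \ref{cor:advice} applies to online combinatorial auctions with arbitrary valuations, and hence to weighted set packing with sets of any size. Taking the goods to be vertices, it covers weighted matching in general graphs and hypergraphs whose edges arrive one at a time. Taking the goods to be edges, it covers the admission and routing of calls on edge-disjoint paths in any network. In each case $O(\log(2/\epsilon))$ bits of advice per good suffice, apart from the last two terms in the corollary. By Proposition \ref{prop:tri}, the leading term $m\ln(1/\epsilon)$ cannot be improved in general.

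\end{document}
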